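\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mech}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfd}{\mathbf{d}}

\title{A Short Proof of Multi-Category Fairness\\ in Sponsored Search Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chawla, Ilvento and Jagadeesan constructed ad auctions that are envy-free across
categories, are individually fair within each category, and retain a guaranteed
fraction of the unconstrained optimal utility. We give a simpler, self-contained
proof of their theorem. First, we replace the constrained optimization behind the
utility guarantee with a single line of inequalities. This also improves the
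guarantee, and extends it from nine or more advertisers to four or more. Second,
we simplify the fairness analysis and the accompanying optimality results. In
particular, an adaptive adversary gives way to one fixed instance and a
telescoping sum, which shows that their inter-category mechanism is optimal even
among offline mechanisms.
\end{abstract}

\section{Introduction}\label{sec:intro}

An ad auction can treat similar users very differently even when every advertiser
bids almost the same amount on them, because a small change in the bids can change
the winner. Chawla, Ilvento and Jagadeesan~\cite{CIJ} proposed a two-stage remedy.
The platform first draws a category of ads, in a way that respects the user's
stated preferences. It then draws an advertiser from that category with
probability proportional to the $l$-th power of the advertiser's bid.

Their main theorem \cite[Theorems 6.1 and 6.2]{CIJ} says that these mechanisms
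turn fair bids into fair allocations at a bounded cost in utility. Its technical
core is that the second stage, run on $k\ge 9$ advertisers, collects at least a
fraction
\[
\rho_l(k):=(k-1)^{-1/l}\,\frac{k-1}{k}+\frac1k
\]
of the highest bid. The proof searches for the worst bid vector. Induction and
Lagrange multipliers reduce the problem to a rational function of one variable.
This function is differentiated and shown to have a unique interior critical
point, which is then bounded using $k-1\ge e^2$.

Is it necessary to know anything about the worst bid vector? We show that it is
not.

\subsection*{Our Contributions}

\subsubsection*{The utility guarantee in one line}
Rescale the bids $b_i$ so that the largest of the weights $w_i=b_i^l$ is $k/2$.
For $k\ge4$,
\[
l\sum_i w_i(b_i-1)\ \ge\ \sum_i w_i\ln w_i\ \ge\ \frac k2\ln\frac k2-\frac{k-1}{e}\ >\ 0 .
\]
So the expected winning bid is at least $1$, which is a fraction $(2/k)^{1/l}$ of
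the highest bid. For $l\ge1$, concavity gives $(2/k)^{1/l}\ge\rho_l(k)$. This is
the entire argument. The stronger bound is the easier one to prove, because $l$
drops out and each advertiser can be handled separately.

\subsubsection*{Fairness and optimality}
We also prove every other ingredient of the theorem, along with the two results
showing that each stage is optimal or nearly optimal in its class. No result
of~\cite{CIJ} or of later work is used in the proofs.
\begin{itemize}[leftmargin=*]
\item Fairness within a category follows by completing a square.
\item Envy-freeness follows by viewing the first stage as a random deal of fixed
shares. This removes a case analysis on the sizes of the preferred sets.
\item Near-optimality of the second stage follows by comparing two growth rates.
One argument covers every distance between users, whereas \cite{CIJ} uses two
arguments to cover two countable families of bid ratios.
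\item Optimality of the first stage follows from a telescoping sum over a fixed
instance. The proof in~\cite{CIJ} uses an adaptive adversary with an unbounded
supply of users, and applies only to online mechanisms.
\end{itemize}

\subsection*{Outline for the rest of the paper}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:model}
recalls the model. Sections~\ref{sec:intra} and~\ref{sec:inter} treat the two
stages, Section~\ref{sec:comp} states the main theorem, and
Section~\ref{sec:future} raises two questions. Complete proofs are in the
Appendix.

\section{Related Work}\label{sec:related}

The model, the mechanisms and the main theorem are due to Chawla, Ilvento and
Jagadeesan~\cite{CIJ}, who build on individual fairness~\cite{DHPRZ} and its
behavior under composition~\cite{DI}. Our optimality proofs adapt their test bids
and their nested preferred sets. Their paper also contains separate impossibility
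results for multiple-task fairness, which the main theorem does not use and we do
not revisit. Chawla and Jagadeesan~\cite{CJ} obtain a utility guarantee
independent of $k$, with a different mechanism and a weaker, coordinatewise notion
of fairness. Chawla, Rezvan and Sauerberg~\cite{CRS} extend both mechanisms to
several slots.

Epasto et al.~\cite{EMMZ} study power-proportional allocation as the exponential
mechanism~\cite{MT} run on the logarithms of the bids. Our passage to logarithms
shares this viewpoint, and the estimate $w\ln w\ge-1/e$ is standard. The usual
additive guarantee $(\ln k)/l$ for the exponential mechanism, combined with
Jensen's inequality, gives the fraction $k^{-1/l}$. This is strictly smaller than
$\rho_l(k)$, so it does not recover the theorem of~\cite{CIJ}. We are not aware of
an earlier short proof that does.

The inequality behind intra-category fairness is a case of a known comparison
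between total variation distance and Hilbert's projective metric; see Reeb,
Kastoryano and Wolf \cite[Proposition 7]{RKW} and Cohen and Fausti
\cite[Theorem 5.1]{CF}. We claim no novelty for it. As in~\cite{CIJ}, our
derivation begins by pooling the weights inside and outside a set of advertisers.

\section{Advertising and Fairness Models}\label{sec:model}

The advertisers $[k]=\{1,\dots,k\}$ are partitioned into nonempty categories
$C_1,\dots,C_c$. Each user $u$ in a finite set $U$ names a nonempty preferred set
$S_u\subseteq[c]$ and receives a bid $b_u^i\ge0$ from each advertiser $i$. A
mechanism shows ad $i$ to $u$ with probability $p_u^i$, where $\sum_ip_u^i\le1$.
We write
\[
q_u^j=\sum_{i\in C_j}p_u^i,\qquad B_u^j=\max_{i\in C_j}b_u^i,
\]
and $x(S)=\sum_{i\in S}x^i$ for any vector $x$ and index set $S$.

The \textbf{utility} of an allocation is $\sum_u\sum_ip_u^ib_u^i$. A mechanism has
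\textbf{fair value} at least $r$ if its utility is always at least
$r\sum_u\max_{j\in[c]}B_u^j$. The \textbf{relaxed fair value} is defined in the
same way, except that for each user $u$ both the utility and the maximum count
only the categories in $S_u$.

\subsection{Fairness of allocation}
Each category $j$ has a pseudometric $\bfd^j:U\times U\to[0,1]$ that measures how
dissimilar two users are. Let $\beta\ge1$.

\begin{definition}[Total Variation Fairness]
Distributions $\pi_u$ on a set of advertisers are \textbf{total variation fair}
for $\bfd$ if $|\pi_u(S)-\pi_v(S)|\le\bfd(u,v)$ for all users $u,v$ and all sets
$S$ of advertisers.\footnote{This is the condition that \cite{CIJ} defines and
proves. It amounts to $\|\pi_u-\pi_v\|_1\le2\bfd(u,v)$; the $\ell_1$ restatement
printed there omits the factor $2$.}
\end{definition}

\begin{definition}[Inter-Category Envy-Freeness]
An allocation is \textbf{$\beta$-envy-free} if $q_v(S_u)\le\beta\,q_u(S_u)$ for
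all $u,v\in U$.
\end{definition}

\begin{definition}[Compositional Fairness]
An allocation is \textbf{$\beta$-compositionally fair} if it is $\beta$-envy-free
and, for every $j$, the distributions $(p_u^i/q_u^j)_{i\in C_j}$ of the users with
$q_u^j>0$ are total variation fair for $\bfd^j$. We omit $\beta$ when it equals
$1$.\footnote{For $\beta>1$, \cite{CIJ} also allows a factor $\beta$ in the total
variation condition. We do not need this slack.}
\end{definition}

\subsection{Fairness in bids}
The bids obey the \textbf{bid ratio constraint} $f:[0,1]\to[1,\infty]$ if
$b_u^i\le f(\bfd^j(u,v))\,b_v^i$ for all users $u,v$, all $j$ and all $i\in C_j$.
The condition is void where $f=\infty$. For $l>0$ we set
\[
f_l(d)=\left(\frac{1+d}{1-d}\right)^{1/l}\quad(0\le d<1),\qquad f_l(1)=\infty .
\]

\section{Intra-category fairness}\label{sec:intra}

Throughout this section there is one category, with $k$ advertisers and
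pseudometric $\bfd$.

\begin{mech}[Proportional allocation \cite{CIJ}]\label{mech:pa}
Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish exactly at
$0$.\footnote{This covers the continuous, increasing, super-additive functions
of~\cite{CIJ}, since super-additivity forces $g(0)=0$.} Set
$p_u^i=g(b_u^i)/\sum_hg(b_u^h)$. If all bids on $u$ are zero, use the uniform
distribution.
\end{mech}

\subsection{Utility and fairness of power functions}
The utility guarantee holds user by user, for arbitrary bids. It strengthens
\cite[Theorem 4.5]{CIJ}.

\begin{theorem}\label{thm:utility}
Let $l>0$ be real and let $K\ge\max\{k,4\}$ be an integer. For every user $u$,
Mechanism~\ref{mech:pa} with $g(x)=x^l$ satisfies
\[
\sum_ip_u^ib_u^i\ \ge\ (2/K)^{1/l}\max_ib_u^i .
\]
Moreover, $(2/K)^{1/l}\ge\rho_l(K)$ when $l\ge1$.
\end{theorem}

The bid ratio constraint is needed only for fairness \cite[Theorem 4.6]{CIJ}.

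\begin{theorem}\label{thm:tv}
Let $l>0$. If the bids obey $f_l$, then Mechanism~\ref{mech:pa} with $g(x)=x^l$ is
total variation fair.
\end{theorem}

\subsection{Near-optimality of power functions}
No other choice of $g$ tolerates a much weaker constraint on the bids. The next
lemma extends \cite[Lemma 4.7]{CIJ} to all distances.

\begin{lemma}\label{lem:paopt}
Let $k\ge2$ and $0<r<1$, and suppose that
$l:=\frac{\ln(k-1)}{2\ln(1/r)}-\frac12$ is positive. If Mechanism~\ref{mech:pa}
with some function $g$ has fair value at least $r$, and is total variation fair on
every instance whose bids obey $f$, then $f(d)\le f_l(d)$ for all $d\in[0,1]$.
\end{lemma}

\noindent For comparison, when $k\ge4$, Theorem~\ref{thm:utility} reaches fair
value $r$ with the exponent $\ln(k/2)/\ln(1/r)$, which is at most $2l+1$.

\section{Inter-category fairness}\label{sec:inter}

We now choose the category probabilities $q_u^j$, treating category $j$ as a
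single advertiser who bids $B_u^j$. There is one mechanism for each of the two
benchmarks.

\subsection{The unrestricted benchmark}
Suppose that every preferred set has at most $C$ elements, and put
\[
R=\frac{1}{1+\beta^{-1}+\dots+\beta^{-C}},\qquad a_t=R\beta^{-t}\quad(0\le t\le C).
\]
The \emph{shares} $a_0\ge a_1\ge\dots\ge a_C$ sum to $1$.

\begin{mech}[Equal spread \cite{CIJ}]\label{mech:spread}
For user $u$, pick a category $j_u\in[c]$ that maximizes $B_u^j$ and give it
probability $a_0$. With $m=|S_u|$, give each category in $S_u\setminus\{j_u\}$
probability $(a_1+\dots+a_m)/m$. All other categories get probability $0$.
\end{mech}

\begin{theorem}\label{thm:spread}
Mechanism~\ref{mech:spread} assigns total probability at most $1$ to each user, is
$\beta$-envy-free, and has fair value at least $R$.
\end{theorem}

This is \cite[Theorem 5.3]{CIJ}. The constant $R$ cannot be improved, as
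\cite[Lemma 5.4]{CIJ} shows for online mechanisms. By letting the bids grow
geometrically from one user to the next, we obtain a single instance that is hard
for all mechanisms.

\begin{lemma}\label{lem:spreadopt}
Let $1\le C<c$. There is an instance with $C+1$ users and preferred sets of size
at most $C$ on which every $\beta$-envy-free allocation has utility at most
$R\sum_u\max_jB_u^j$. Its bids are not all zero, and they obey every constraint
$f$ with $f(1)=\infty$.
\end{lemma}

\subsection{The relaxed benchmark}\label{subsec:relaxed}

\begin{mech}[Best preferred category \cite{CIJ}]\label{mech:best}
For user $u$, divide probability $1$ equally among the categories that maximize
$B_u^j$ over $j\in S_u$.
\end{mech}

\noindent As noted in \cite[Theorem 5.5]{CIJ}, this mechanism is $1$-envy-free
because $q_u(S_u)=1$, and its relaxed fair value is $1$ by construction.

\section{Compositional fairness}\label{sec:comp}

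\begin{mech}[Composition \cite{CIJ}]\label{mech:comp}
For user $u$, compute $q_u$ by Mechanism~\ref{mech:spread} or
Mechanism~\ref{mech:best}. In each category $C_j$, compute a distribution
$(\pi_u^i)_{i\in C_j}$ by Mechanism~\ref{mech:pa} with $g(x)=x^l$. Set
$p_u^i=q_u^j\pi_u^i$ for $i\in C_j$.
\end{mech}

The only instance data that this mechanism reads are the current user's bids and
preferred set. It is therefore online, and oblivious to the metrics and to earlier
users.

\begin{theorem}[Main theorem]\label{thm:main}
Let $l\ge1$ be real, let $k'=\max_j|C_j|$, and let $K=\max\{k',4\}$. Suppose that
the bids obey $f_l$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With Mechanism~\ref{mech:best} as its first stage, Mechanism~\ref{mech:comp}
is compositionally fair and has relaxed fair value at least
$(2/K)^{1/l}\ge\rho_l(K)$.
\item Let $\beta\ge1$ and suppose that $|S_u|\le C$ for all $u$. With
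Mechanism~\ref{mech:spread} as its first stage, Mechanism~\ref{mech:comp} is
$\beta$-compositionally fair and has fair value at least
\[
\frac{(2/K)^{1/l}}{1+\beta^{-1}+\dots+\beta^{-C}}\ \ge\
\frac{\rho_l(K)}{1+\beta^{-1}+\dots+\beta^{-C}} .
\]
\end{enumerate}
\end{theorem}

\subsection*{Comparison with the original statements}
Parts (a) and (b) give Theorems 6.1 and 6.2 of~\cite{CIJ}. Those statements leave
out two qualifications that their proofs rely on, and neither can be dropped.

First, part (b) gives $\beta$-envy-freeness, which is exact envy-freeness only for
$\beta=1$. Indeed, if $S_u=\{j\}$ and $j_u\ne j=j_v$, then
$q_v(S_u)=a_0=\beta\,q_u(S_u)$.

Second, the statements are printed with $\rho_l(k')$ and no condition on $k'$,
while their proofs invoke a bound for nine or more advertisers.
Theorem~\ref{thm:main} covers every $k'\ge4$. For $k'=1$ the formula is undefined,
and the second stage loses nothing. For $k'=2$ and $k'=3$ the printed bound is
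false in general, as the following example shows.

\begin{example}
Take one user and one category, so that both parts reduce to the claim that
Mechanism~\ref{mech:pa} collects a fraction $\rho_l(k')$ of the highest bid. Since
$\rho_l(2)=1$, any two distinct positive bids refute the claim for $k'=2$. For
$k'=3$, the bids $1,(2/9)^{1/l},(2/9)^{1/l}$ yield
\[
\frac9{13}+\frac4{13}\Bigl(\frac29\Bigr)^{1/l}=1-\frac{4\ln(9/2)}{13\,l}+O(l^{-2}),
\qquad\text{whereas}\qquad
\rho_l(3)=1-\frac{2\ln2}{3\,l}+O(l^{-2}).
\]
The first quantity is smaller for all large $l$, because
$\frac4{13}\ln\frac92>\frac23\ln2$ is equivalent to $3^{12}>2^{19}$, that is, to
$531441>524288$.
\end{example}

\section{Future work}\label{sec:future}
\begin{itemize}[leftmargin=*]
\item \textit{Joint optimality.} Lemmas~\ref{lem:paopt} and~\ref{lem:spreadopt}
treat the two stages separately. How much can be gained by designing the stages
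together?
\item \textit{Several slots.} Can the term-by-term argument for
Theorem~\ref{thm:utility} be carried out directly for the multi-slot mechanism
of~\cite{CRS}?
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:intra}}

We begin with utility. We use the inequality $\ln y\le y-1$ and its consequence
$w\ln w\ge-1/e$, obtained by taking $y=1/(ew)$.

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Discard the zero bids; if none remain, there is nothing to prove. The claim is
invariant under scaling, so assume that the largest of the bids $b_i=b_u^i$ is
$(K/2)^{1/l}$. With $w_i=b_i^l$, the claim becomes $\sum_iw_i(b_i-1)\ge0$. One
weight equals $K/2$ and there are at most $K-1$ others, so
\[
l\sum_iw_i(b_i-1)\ \ge\ \sum_iw_i\ln w_i\ \ge\ \frac K2\ln\frac K2-\frac{K-1}e\ >\ 0 .
\]
The last step reads $2\ln2>3/e$ for $K=4$, and follows from $\ln(5/2)>2/e$ for
$K\ge5$.

Finally, the $K$ numbers $1,\frac1{K-1},\dots,\frac1{K-1}$ have mean $2/K$, and
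their $l$-th roots have mean $\rho_l(K)$. For $l\ge1$ the $l$-th root is concave,
so $\rho_l(K)\le(2/K)^{1/l}$.
\end{proof}

Next we prove fairness.

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Fix users $u,v$ and a set $S$ of advertisers, with complement $\bar S$. We may
assume that $d=\bfd(u,v)<1$. The weights $w_u^i=(b_u^i)^l$ and $w_v^i=(b_v^i)^l$
are then within a factor $\lambda=\frac{1+d}{1-d}\ge1$ of each other. If either
weight vector is zero, then both are, and the two allocations coincide.

Otherwise, let $x=p_u(S)$ and $y=p_v(S)$. Dividing
$w_u(S)\,w_v(\bar S)\le\lambda^2\,w_v(S)\,w_u(\bar S)$ by the two total weights
gives $x(1-y)\le\lambda^2y(1-x)$. Hence, with $\delta=x-y\in[-1,1]$,
\[
(1+\delta)^2=4x(1-y)+(x+y-1)^2\le\lambda^2\bigl(4y(1-x)+(x+y-1)^2\bigr)=\lambda^2(1-\delta)^2 .
\]
Taking square roots gives $\delta\le\frac{\lambda-1}{\lambda+1}=d$. Exchanging $u$
and $v$ gives $-\delta\le d$.
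\end{proof}

For near-optimality, we show that fairness limits how fast $g$ can grow, while
utility limits how slowly.

\begin{proof}[Proof of Lemma~\ref{lem:paopt}]
Fix $d<1$ and a real $\alpha$ with $1<\alpha\le f(d)$, and let
$\lambda=\frac{1+d}{1-d}$. It suffices to prove that $\alpha^l\le\lambda$. Put
$s=r^{-2}>1$, so that $s^l=(k-1)r$, and let $x>0$.

Take two users at distance $d$, with bids $(\alpha x,x,0,\dots,0)$ and
$(x,\alpha x,0,\dots,0)$. Fairness for the first advertiser says that
$\frac{g(\alpha x)-g(x)}{g(\alpha x)+g(x)}\le d$, that is,
\begin{equation}\label{eq:up}
g(\alpha x)\le\lambda\,g(x).
\end{equation}
Next take one user with bids $(sx,x,\dots,x)$, and let $p$ be the probability of
the first advertiser. The fair value gives $p+(1-p)r^2\ge r$, or equivalently
$p/(1-p)\ge r$. Since $p/(1-p)=g(sx)/((k-1)g(x))$,
\begin{equation}\label{eq:down}
g(sx)\ge s^l g(x).
\end{equation}
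For a positive integer $n$, let $m=\lceil n\ln s/\ln\alpha\rceil$, so that
$s^n\le\alpha^m$. Iterating \eqref{eq:down} and \eqref{eq:up} gives
\[
s^{nl}g(1)\le g(s^n)\le g(\alpha^m)\le\lambda^mg(1).
\]
Thus $l\ln s\le(m/n)\ln\lambda$. Letting $n\to\infty$ yields
$l\ln\alpha\le\ln\lambda$.
\end{proof}

\section{Proofs for Section~\ref{sec:inter}}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
For each user $v$, deal the shares $a_1,\dots,a_{|S_v|}$ to the categories of
$S_v$, one each, in uniformly random order. Then give $a_0$ to $j_v$, replacing
any share it already holds. The expected holdings are exactly $q_v$.

In every deal, each category holds at most one share and no share is used twice.
So the total is at most $1$, and any $m\le C$ categories together hold at most
$a_0+\dots+a_{m-1}$. Also $S_v$ holds at least $a_1+\dots+a_{|S_v|}$, because
$a_0$ is the largest share. Taking expectations, for any users $u,v$ and
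$m=|S_u|$,
\[
q_v(S_u)\le a_0+\dots+a_{m-1}=\beta(a_1+\dots+a_m)\le\beta\,q_u(S_u).
\]
The fair value is at least $R$ because a highest bid always receives probability
$a_0=R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spreadopt}]
Take users $1,\dots,C+1$ at pairwise distance $1$ in every metric, so that the
bids are unconstrained. The only nonzero bid on user $t$ is $\beta^t$, and it
comes from category $t$. Let $S_1=\{1\}$, and let $S_t=[t-1]$ for $t\ge2$.

Given a $\beta$-envy-free allocation, put $m_t=q_t([t])$ and $m_0=0$. Then
$m_{t-1}\le\beta(m_t-q_t^t)$: for $t\ge2$ this is the envy constraint of user $t$
toward user $t-1$, and for $t=1$ both sides vanish. The utility is therefore at
most
\[
\sum_{t=1}^{C+1}\beta^tq_t^t
\ \le\ \sum_{t=1}^{C+1}\bigl(\beta^tm_t-\beta^{t-1}m_{t-1}\bigr)
\ =\ \beta^{C+1}m_{C+1}\ \le\ \beta^{C+1}\ =\ R\sum_{t=1}^{C+1}\beta^t. \qedhere
\]
\end{proof}

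\section{Proofs for Section~\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\pi_u$ sums to $1$ on each category, the category totals of $p_u$ are the
first-stage probabilities $q_u^j$. These are $1$-envy-free in part (a) by
Section~\ref{subsec:relaxed}, and $\beta$-envy-free in part (b) by
Theorem~\ref{thm:spread}. When $q_u^j>0$, the conditional distribution on $C_j$ is
$(\pi_u^i)_{i\in C_j}$, and these distributions are total variation fair by
Theorem~\ref{thm:tv}.

Every category has at most $K$ advertisers, so Theorem~\ref{thm:utility} gives,
for each user $u$,
\[
\sum_ip_u^ib_u^i=\sum_jq_u^j\sum_{i\in C_j}\pi_u^ib_u^i\ \ge\ (2/K)^{1/l}\sum_jq_u^jB_u^j .
\]
In part (a), $q_u$ is supported on $S_u$ and the last sum equals
$\max_{j\in S_u}B_u^j$. In part (b), the last sum is at least
$R\max_{j\in[c]}B_u^j$. Summing over the users, and recalling that
$(2/K)^{1/l}\ge\rho_l(K)$, completes the proof.
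\end{proof}

\end{document}
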